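# SUMMABLE COSTS AND CONVERGENT ESTIMATES IN DIFFUSION NETWORKS WITH A VARIABLE-METRIC ADAPTIVE PROJECTED SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study networks whose nodes observe time-varying convex functions on $\mathbb R^M$ with known minimum values and, from some time on, a common minimizer. For bounded subgradients and a uniform spectral gap, the diffusion method of Cavalcante, Yamada, and Mulgrew drives the excess local costs and the disagreement to zero. Under the same assumptions, we give a variable-metric method for which both quantities are *summable* and all estimates converge to one point along paths of finite length. No interior point is required, and each node sends one message of $O(M^2)$ numbers per iteration. If the minimizer is common from the start and a bound on its distance is known, the sums have explicit bounds that are linear in $M$. With a greedy choice of weights, the estimates converge to one point whenever the links that occur infinitely often form a strongly connected graph. No deterministic method guarantees both optimality and consensus under less connectivity.

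*Index Terms*— distributed algorithms, subgradient methods, variable metric, consensus, position measurement

## 1. INTRODUCTION

In a diffusion network, each node refines its estimate of a parameter with its own data and then combines it with the estimates of its neighbors. When the data arrive sequentially and the nodes move or fail, both the cost functions and the links change with time.

Cavalcante, Yamada, and Mulgrew [1] extended the adaptive projected subgradient method [2] to this setting. Their Theorem 1 gives monotone approximation, asymptotic optimality of the local costs, and, under a uniform spectral gap, asymptotic consensus. It neither bounds the accumulated cost nor shows that the estimates converge. Later studies [3–5] obtain convergence under interior-point conditions on the set of common minimizers. Such conditions are unnecessary for fixed sets or operators [6, 7], but those results do not cover arbitrarily changing costs. Regret bounds in decentralized online optimization [8, 9] need no common minimizer, but they grow with the horizon.

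More is known for a single node with a common minimizer within distance $R$. For 1-Lipschitz costs, Cai et al. [10] bound the total excess cost by $O(MR)$, using rank-one updates of a metric $H$ and the potential $\operatorname{tr}H^{-1/2}$. Gupta et al. [11] and Zhou [12] reach the optimal order $\sqrt M R$. These theorems bound the cost, whereas summable disagreement also calls for a bound on the distance traveled. Algorithms for chasing nested convex bodies [13, 14] bound that distance, but they work with the intersection of all past constraints.

We obtain finite total cost, disagreement, and path length over dynamic networks with a state of fixed size. We take the trace potential from [10], and the idea of paying for motion with a decrease in width from the Steiner-point analysis in [13]. Our combination step is the classical convex combination of ellipsoids, or covariance intersection [15, 16]. We add two ingredients:

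- a rank-two metric update for which the potential decreases by at least the Euclidean length of the step (Lemma 2);
- a convexity property by which the same potential pays for the difference between covariance intersection and ordinary averaging (Lemma 3).

Theorem 1 gives explicit bounds when $R$ is known and the minimizer is common from the start. Theorem 2 keeps the qualitative conclusions without these two assumptions. Theorem 3 improves the factor $M$ to a nearly optimal one when messages may grow. Proposition 1 shows, among other things, that the iteration of [1] has to be changed to obtain summable costs.

## 2. BASIC TOOLS IN CONVEX ANALYSIS

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_H^2:=x^THx$ for a symmetric positive definite matrix $H$ (written $H\succ0$). A subgradient of a convex function $\Theta$ at $h$ is a vector $g$ such that $\Theta(h)-\Theta(y)\le\langle g,h-y\rangle$ for all $y$. We use three standard facts.

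**(F1)** If $X,Q\succ0$, then $\operatorname{tr}X^{1/2}\le\frac12\operatorname{tr}Q+\frac12\operatorname{tr}(Q^{-1}X)$. To see this, expand the squared Frobenius norm of $Q^{-1/2}X^{1/2}-Q^{1/2}$.

**(F2)** If $\varphi$ is continuous and convex on an interval, then $H\mapsto\operatorname{tr}\varphi(H)$ is convex on the symmetric matrices with spectrum in that interval [17].

**(F3)** If $C\succeq0$, then $H\mapsto\operatorname{tr}(CH^{-1})$ is convex on $H\succ0$. This follows from $x^TH^{-1}x=\max_y\{2\langle x,y\rangle-y^THy\}$.

## 3. PROPOSED ALGORITHM

### 3.1. Problem formulation

The nodes are $\mathcal N=\{1,\dots,N\}$. At time $i=0,1,\dots$, node $k$ receives messages from a set $\mathcal N_k[i]\ni k$, and these links form a directed graph $\mathcal G[i]$. The network is *recurrently connected* if the links that occur infinitely often form a strongly connected graph.

Node $k$ holds an estimate $h_k[i]\in\mathbb R^M$ and then observes a convex cost $\Theta_k[i]:\mathbb R^M\to[0,\infty)$. As in [1], it knows the infimum $\Theta_k^\star[i]$. Let $\Omega[i]$ be the set of common minimizers of the $N$ costs at time $i$. We assume that there are $K_0$ and $h^\star$ with

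$$h^\star\in\bigcap_{i\ge K_0}\Omega[i].\tag{1}$$

Let $g_k[i]$ be a subgradient of $\Theta_k[i]$ at $h_k[i]$. Define the excess local cost and its normalized version by

$$\ell_k[i]:=\Theta_k[i](h_k[i])-\Theta_k^\star[i],\qquad r_k[i]:=\ell_k[i]/\|g_k[i]\|,$$

with $r_k[i]:=0$ if $\ell_k[i]=0$. Note that $\ell_k[i]>0$ implies $g_k[i]\ne0$. If the $g_k[i]$ are bounded, as assumed in [1], then summability of $r_k[i]$ implies summability of $\ell_k[i]$.

The excess *target* cost at node $k$ is

$$\Delta_k[i]:=\sum_{l}\big(\Theta_l[i](h_k[i])-\Theta_l^\star[i]\big).$$

Statements about $\Delta_k[i]$ use the following condition.

**(G)** For all $k,l,i$, the subgradients of $\Theta_l[i]$ at $h_k[i]$ have norm at most $G$.

Under (G), the subgradient inequality gives

$$0\le\Delta_k[i]\le G\sum_l\big(r_l[i]+\|h_k[i]-h_l[i]\|\big).\tag{2}$$

### 3.2. Variable-metric diffusion adaptive projected subgradient method

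We first describe the weights. Throughout, $A[i]=(\alpha_{k,l}[i])$ is nonnegative, has unit row sums, and satisfies $\alpha_{k,l}[i]=0$ for $l\notin\mathcal N_k[i]$. Put $A(i,s):=A[i-1]\cdots A[s]$, $A(s,s):=I$, and $J:=\mathbf 1\mathbf 1^T/N$. The next definition uses absolute probability sequences, as in [18].

**Definition 1.** The weights have *influence at least $p>0$* if there are probability vectors $\pi[i]$, with all entries at least $p$, such that $\pi[i]^T=\pi[i+1]^TA[i]$. They are *ergodic* if, in addition, $A(i,s)\to\mathbf 1\pi[s]^T$ as $i\to\infty$ for every $s$. Their *mixing constant* is

$$\tau:=\sup_{s,l}\ \sum_{i\ge s}\sum_k\big|A(i,s)_{k,l}-\pi_l[s]\big|\in[0,\infty].$$

**Lemma 1** (Standard examples of weights)

1. *Doubly stochastic weights have influence at least $1/N$. If also $\|A[i]-J\|\le1-\epsilon$ for all $i$, with $\epsilon>0$, then $\tau\le(3+\ln N)/\epsilon$.*
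2. *Suppose that, for some $B$, the union of any $B$ consecutive graphs is strongly connected. Then the weights $\alpha_{k,l}[i]=1/|\mathcal N_k[i]|$, $l\in\mathcal N_k[i]$, are ergodic with $\tau<\infty$.*
3. *Every network allowed in [1, Theorem 1(c)] satisfies the hypothesis of item 2 with $B=1$.*

*Proof.* 1. Take $\pi[i]=\mathbf 1/N$. Each column of $A(i,s)-J$ has $\ell^1$ norm at most $\min\{2,\sqrt N(1-\epsilon)^{i-s}\}$. Use the first bound for $i-s<\lceil\ln N/(2\epsilon)\rceil$ and the second for the remaining terms.

2. The set of nodes reached from a given node grows in every window of length $B$ until it equals $\mathcal N$. Hence a product of $NB$ consecutive matrices has all entries at least $\beta:=N^{-NB}$. Such a product shrinks the difference between the largest and smallest entries of a vector by a factor at most $1-\beta$. Thus $A(i,s)$ converges geometrically, uniformly in $s$, to a matrix $\mathbf 1\pi[s]^T$ with entries at least $\beta$. Finally, $A(i,s)=A(i,s+1)A[s]$ gives $\pi[s]^T=\pi[s+1]^TA[s]$.

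3. In [1, Theorem 1(c)], each graph carries a possibly signed matrix $A$ with $A\mathbf 1=A^T\mathbf 1=\mathbf 1$ and $\|A-J\|<1$. Hence $\|Ax\|<\|x\|$ for every nonconstant $x$. If a nonempty proper set $S$ received no link from outside, then $A\mathbf 1_S$ would equal one on $S$. This would give $\|A\mathbf 1_S\|\ge\|\mathbf 1_S\|$, a contradiction. ∎

The state of a node is a quadratic function, and its estimate is the minimizer of that function.

**Definition 2.** Fix $R>0$ and put $L:=4MR$. For a quadratic $q(y)=\|y-h\|_H^2+c$ with $H\succ0$, written $q=(h,H,c)$, define

$$W(q):=2R\operatorname{tr}H^{-1/2}+\frac{2M}{R}(R^2-c).$$

We call $q$ *admissible* if $0\le c\le R^2$ and $W(q)\le L$.

Every $(h,I,0)$ is admissible, with $W=L$. Every admissible $q$ satisfies

$$W(q)\ge0,\qquad\|H^{-1/2}\|\le2M.\tag{3}$$

Given $\ell>0$ and $g\ne0$, put

$$\sigma:=\|g\|_{H^{-1}},\qquad d:=\ell/\sigma,\qquad v:=H^{-1/2}g/\|H^{-1}g\|.$$

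The *adaptation* of $q$ by $(\ell,g)$ is $q'=(h',H',c')$, where

$$h'=h-\frac{\ell}{\sigma^2}H^{-1}g,\qquad H'=H+\frac{\ell}{2R\sigma^2}\big(gv^T+vg^T\big),\qquad c'=c+d^2.\tag{4}$$

For $\ell=0$ we set $q':=q$ and $d:=0$.

**Algorithm 1.** Start from $q_k[0]=(h_k[0],I,0)$. At time $i$, node $k$ does the following.

1. Compute the adaptation $q_k'[i]$ of $q_k[i]$ by $(\ell_k[i],g_k[i])$, and send it.
2. Set $q_k[i+1]=\sum_l\alpha_{k,l}[i]\,q_l'[i]$.

The sum in step 2 is a sum of functions. With time indices omitted, its parameters are

$$H=\sum_l\alpha_{k,l}H_l',\qquad h=H^{-1}\sum_l\alpha_{k,l}H_l'h_l',\qquad c=\sum_l\alpha_{k,l}\,q_l'(h).$$

The weights may be prescribed, or they may be chosen by the *greedy rule*. Under that rule, node $k$ keeps a midpoint $\frac12(q_k'[i]+q_l'[i])$, $l\in\mathcal N_k[i]$, with the smallest value of $W$. The choice $l=k$ is allowed. Selecting weights by a measure of size is customary in covariance intersection [16].

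A message consists of $(M+1)(M+2)/2$ real numbers. If $H$ is frozen at $I$, Algorithm 1 with prescribed weights becomes the iteration of [1] with unit relaxation and no regularization.

**Lemma 2** (Adaptation) *Let $q$ be admissible, $\ell>0$, and $g\neq0$.*

1. *If $c+d^2\le R^2$, then $q'$ is admissible and*
$$\ell/\|g\|\le\|h'-h\|\le W(q)-W(q').$$
2. *If some $y$ satisfies $q(y)\le R^2$ and $\langle g,h-y\rangle\ge\ell$, then $c+d^2\le R^2$ and $q'(y)\le q(y)$.*

*Proof.* Put $Q:=H^{-1/2}$ and $t:=d/(2R)$. Define the unit vectors $u:=Qg/\sigma$ and $w:=Qu/\|Qu\|=Qv$, and let $U:=uw^T+wu^T$. Then (4) reads

$$h'=h-dQu,\qquad QH'Q=I+tU.$$

1. We have $t\le1/2$ and $\theta:=\langle u,w\rangle\in(0,1]$. The nonzero eigenvalues of $U$ are $\theta+1$ and, if $\theta<1$, $\theta-1$. Hence $I+tU\succeq I/2$ and $H'\succ0$. The matrix $Z:=(I+tU)^{-1}$ satisfies $Z=I-tU+t^2U^2Z$, where $U^2Z\succeq0$ and

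$$\operatorname{tr}(U^2Z)\le(1+\theta)^2+2(1-\theta)^2\le4.$$

The choice of $w$ gives $\operatorname{tr}(UQ)=2\|Qu\|$. Applying (F1) to $X=(H')^{-1}=QZQ$ and using (3), we obtain

$$\operatorname{tr}(H')^{-1/2}\le\tfrac12\operatorname{tr}Q+\tfrac12\operatorname{tr}(ZQ)\le\operatorname{tr}Q-t\|Qu\|+4Mt^2.$$

Multiplying by $2R$ and using $c'=c+d^2$ gives

$$W(q')-W(q)\le-d\|Qu\|+\frac{2Md^2}{R}-\frac{2Md^2}{R}=-\|h'-h\|.$$

In particular, $q'$ is admissible. Since $\sigma^2\le\|g\|\,\|H^{-1}g\|$, we also have $\|h'-h\|\ge\ell/\|g\|$.

2. Put $z:=H^{1/2}(h'-y)$, so that $H^{1/2}(h-y)=z+du$. Then

$$a:=\langle u,z\rangle=\langle g,h-y\rangle/\sigma-d\ge0,\qquad q(y)=\|z\|^2+2da+d^2+c.$$

From $q(y)\le R^2$ we get $c+d^2\le R^2$ and $\|z\|\le R$. Therefore

$$q'(y)=\|z\|^2+2ta\langle w,z\rangle+c+d^2\le\|z\|^2+da+c+d^2\le q(y).\qquad∎$$

**Lemma 3** (Combination) *Let $q=(h,H,c)=\sum_l\alpha_lq_l$ be a convex combination of admissible quadratics $q_l=(h_l,H_l,c_l)$. Then $c\ge\sum_l\alpha_lc_l$ and*

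$$\Big\|h-\sum_l\alpha_lh_l\Big\|\le\sum_l\alpha_lW(q_l)-W(q).\tag{5}$$

*In particular, $q$ is admissible if $c\le R^2$. For $q=\frac12(q_1+q_2)$ we also have*

$$W(q)\le\frac{W(q_1)+W(q_2)}2-\frac{\|h_1-h_2\|^2}{8MR}.\tag{6}$$

*Proof.* The first claim holds because $c=\min q$. By (3), all the $q_l$ lie in the convex set of quadratics with $H\succeq(2M)^{-2}I$. Put $\lambda:=2M/R$ and fix a unit vector $x$. Completing the square gives

$$\max_y\{\langle x,y\rangle-\lambda q(y)\}=\langle x,h\rangle-\lambda c+\frac{x^TH^{-1}x}{4\lambda}.$$

With $\varphi(t):=2Rt^{-1/2}-1/(4\lambda t)$, it follows that

$$W(q)+\langle x,h\rangle=2MR+\max_y\{\langle x,y\rangle-\lambda q(y)\}+\frac{\operatorname{tr}\big((I-xx^T)H^{-1}\big)}{4\lambda}+\operatorname{tr}\varphi(H).$$

Every term on the right is convex in $q$. The second is a maximum of affine functions of $q$. The third is convex by (F3), since $H$ depends linearly on $q$. The fourth is convex by (F2), since

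$$\varphi''(t)=\frac{R}{4Mt^3}\big(6M\sqrt t-1\big)>0\qquad\text{for }t\ge(2M)^{-2}.$$

Jensen's inequality gives $\langle x,h-\sum_l\alpha_lh_l\rangle\le\sum_l\alpha_lW(q_l)-W(q)$. Maximizing over $x$ proves (5).

For the midpoint,

$$c\ge\frac{c_1+c_2}2+\min_y\frac{\|y-h_1\|^2+\|y-h_2\|^2}{8M^2}=\frac{c_1+c_2}2+\frac{\|h_1-h_2\|^2}{16M^2}.$$

Together with the convexity of $\operatorname{tr}H^{-1/2}$, this proves (6). ∎

**Theorem 1** (Variable-metric adaptive projected subgradient method for diffusion networks)

*Suppose that (1) holds with $K_0=0$ and that $\|h_k[0]-h^\star\|\le R$ for all $k$. Then Algorithm 1 is well defined for any weights. With $L=4MR$, it has the following properties.*

**(a)** (Monotone approximation) *For all $k$ and $i$, we have $\|h_k[i]-h^\star\|\le2MR$ and*

$$\|h_k[i+1]-h^\star\|_{H_k[i+1]}^2\le\sum_l\alpha_{k,l}[i]\Big(\|h_l[i]-h^\star\|_{H_l[i]}^2-d_l[i]^2\Big).$$

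**(b)** (Summable local costs) *If the weights have influence at least $p$, then*

$$\sum_{i=0}^\infty\sum_kr_k[i]\le L/p.$$

**(c)** (Convergence and summable disagreement) *If the weights in (b) are ergodic, then all the sequences $h_k[i]$ converge to one point. If $\tau<\infty$, then each of them has finite length, and $\bar h[i]:=\sum_k\pi_k[i]h_k[i]$ satisfies*

$$\sum_{i=0}^\infty\sum_k\|h_k[i]-\bar h[i]\|\le\frac{\tau(L+R)}p.\tag{7}$$

*If (G) also holds, then*

$$\frac1N\sum_k\sum_{i=0}^\infty\Delta_k[i]\le\frac{G(1+2\tau)(L+R)}p.\tag{8}$$

**(d)** (Minimal connectivity) *With the greedy rule, $\sum_ir_k[i]\le L$ for every node $k$ and every sequence of graphs. If the network is recurrently connected, then all the sequences $h_k[i]$ converge to one point and, under (G), $\Delta_k[i]\to0$ for every $k$.*

*Proof.* (a) We show by induction that each $q_k[i]$ is admissible and satisfies $q_k[i](h^\star)\le R^2$. This holds at time zero. The subgradient inequality gives $\langle g_k[i],h_k[i]-h^\star\rangle\ge\ell_k[i]$, so Lemma 2 carries both properties to $q_k'[i]$. Any convex combination $q$ of these quadratics has $c\le q(h^\star)\le R^2$ and is admissible by Lemma 3.

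The bound $2MR$ now follows from (3). For the displayed inequality, write $\|h-h^\star\|_H^2=q(h^\star)-c$. Then use $q'(h^\star)\le q(h^\star)$, $c'=c+d^2$, and the first claim of Lemma 3.

(b) Write $W_k[i]:=W(q_k[i])$ and $W_k'[i]:=W(q_k'[i])$. Define

$$D_k[i]:=\sum_l\alpha_{k,l}[i]W_l[i]-W_k[i+1],\qquad e_k[i]:=h_k[i+1]-\sum_l\alpha_{k,l}[i]h_l[i].$$

Lemma 2 gives

$$\max\{r_l[i],\ \|h_l'[i]-h_l[i]\|\}\le W_l[i]-W_l'[i].\tag{9}$$

Average (9) with the weights $\alpha_{k,l}[i]$, and add (5) applied to the $q_l'[i]$. By the triangle inequality,

$$\|e_k[i]\|\le D_k[i],\qquad\sum_l\alpha_{k,l}[i]r_l[i]\le D_k[i].\tag{10}$$

These inequalities hold for arbitrary weights. By Definition 1,

$$\sum_k\pi_k[i+1]D_k[i]=\sum_k\pi_k[i]W_k[i]-\sum_k\pi_k[i+1]W_k[i+1].$$

Since $0\le W_k[i]\le L$, summation gives

$$\sum_i\sum_k\pi_k[i+1]D_k[i]\le L.\tag{11}$$

By (10), $\sum_i\sum_l\pi_l[i]r_l[i]\le L$, which proves (b).

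(c) We have $\bar h[i+1]-\bar h[i]=\sum_k\pi_k[i+1]e_k[i]$. By (10) and (11), the sequence $\bar h[i]$ has length at most $L$, so it converges.

Set $e_l[-1]:=h_l[0]-h^\star$. Then $h_k[i]-h^\star=\sum_{s=0}^i\sum_lA(i,s)_{k,l}\,e_l[s-1]$. Since $\pi[i]^TA(i,s)=\pi[s]^T$, we obtain

$$h_k[i]-\bar h[i]=\sum_{s=0}^i\sum_l\big(A(i,s)_{k,l}-\pi_l[s]\big)e_l[s-1].\tag{12}$$

Moreover, (10), (11), and $p\le1/N$ give

$$\sum_{s\ge0}\sum_l\|e_l[s-1]\|\le NR+L/p\le(L+R)/p.$$

The coefficients in (12) are at most one in absolute value. For ergodic weights, each tends to zero as $i\to\infty$. Dominated convergence gives $h_k[i]-\bar h[i]\to0$.

Summing the norm of (12) over $k$ and $i$ proves (7). Together with the finite length of $\bar h[i]$, this gives the finite length of each $h_k[i]$. Finally, (8) follows from (2), (b), (7), and

$$\frac1N\sum_{k,l}\|h_k[i]-h_l[i]\|\le2\sum_k\|h_k[i]-\bar h[i]\|.$$

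(d) The greedy rule allows $l=k$, so $W_k[i+1]\le W_k'[i]\le W_k[i]-r_k[i]$. Hence $\sum_ir_k[i]\le L$, and $W_k[i]$ and $W_k'[i]$ decrease to a common limit $W_k^\infty$. By (6), every $l\in\mathcal N_k[i]$ satisfies

$$W_k[i+1]\le\frac{W_k'[i]+W_l'[i]}2-\frac{\|h_k'[i]-h_l'[i]\|^2}{8MR}.\tag{13}$$

Thus $W_k^\infty\le W_l^\infty$ whenever the link from $l$ to $k$ occurs infinitely often. By recurrent connectivity, all the limits equal one number $W^\infty$.

Fix $\eta>0$. By (9) and (13), there is a time $s$ such that, for all $i\ge s$ and all $k$,

$$W^\infty\le W_k[i]\le W^\infty+\eta,\qquad\|h_k[i]-h_l[i]\|\le\eta\quad(l\in\mathcal N_k[i]).\tag{14}$$

For a unit vector $x$, put $y_k[i]:=W_k[i]+\langle x,h_k[i]\rangle$. By (10), $y_k[i+1]\le\sum_l\alpha_{k,l}[i]y_l[i]$. This is a recurrent averaging inequality in the sense of [19]. If a set $S$ receives no link from outside at times $s,\dots,i-1$, then $\max_{k\in S}y_k$ does not increase during that period. By (14),

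$$\max_{k\in S}\langle x,h_k[i]\rangle\le\max_{k\in S}\langle x,h_k[s]\rangle+\eta.\tag{15}$$

We claim that the points $h_k[s]$ have diameter at most $3N\eta$. Otherwise, for some $x$, a gap larger than $3\eta$ splits the numbers $\langle x,h_k[s]\rangle$ into a lower group $S$ and an upper group $\mathcal N\setminus S$. Let $i\ge s$ be the first time at which a link joins the groups, in either direction. Apply (15) to $(S,x)$ and to $(\mathcal N\setminus S,-x)$. At time $i$ the groups are still more than $\eta$ apart, which contradicts (14).

Now apply (15) with $S=\mathcal N$ and every $x$. It gives $\|h_k[i]-h_1[s]\|\le(3N+1)\eta$ for all $k$ and all $i\ge s$. Since $\eta$ is arbitrary, the sequences are Cauchy and have the same limit. The last claim follows from (2). ∎

### 3.3. Unknown radius and unknown starting time

The method of [1] needs neither $R$ nor $K_0$. We remove them by the usual doubling device. Each node keeps an integer *level* $n$, initially zero, sends it with its quadratic, and uses $R=2^n$. To *restart* at a level, node $k$ adopts that level and the quadratic $(h_k[0],I,0)$. Add the following rules to Algorithm 1.

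- **R1.** If $c+d^2>R^2$, restart at level $n+1$ instead of adapting.
- **R2.** If a neighbor announces a higher level, restart at the highest announced level instead of combining. If no announced level is higher but some is lower, keep $q_k'[i]$.
- **R3.** If a combination produces $c>R^2$, restart at level $n+1$.

**Theorem 2.** *Assume only (1), and run Algorithm 1 with rules R1–R3.*

**(a)** *With ergodic weights (Definition 1), $\sum_i\sum_kr_k[i]<\infty$ and all estimates converge to one point. If $\tau<\infty$, then every trajectory has finite length and $\sum_i\|h_k[i]-h_l[i]\|<\infty$ for all $k,l$. If (G) also holds, then $\sum_i\Delta_k[i]<\infty$ for every $k$.*

**(b)** *With the greedy rule, $\sum_i\sum_kr_k[i]<\infty$ for every sequence of graphs. If the network is recurrently connected, all estimates converge to one point.*

*Proof.* Only quadratics of the same level are combined. By the rules and Lemmas 2 and 3, every state is admissible for its level.

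Choose $n^\star$ larger than all levels in use at time $K_0$, with $2^{n^\star}\ge\max_k\|h_k[0]-h^\star\|$. Every quadratic of level $n^\star$ arises from restarts, combinations, and adaptations at times $i\ge K_0$. The induction in Theorem 1(a) shows that it satisfies $q(h^\star)\le4^{n^\star}$, and that R1 and R3 never apply at this level. Thus no level exceeds $n^\star$. Every restart raises the level of a node, so there are finitely many restarts.

After the last restart, the greedy rule gives $0\le W_k[i+1]\le W_k[i]-r_k[i]$, also when R2 skips a combination. This proves the first claim of (b).

Ergodic weights imply recurrent connectivity. Indeed, suppose that a nonempty proper set $S$ receives no link from outside from time $s$ on. Then $A(i,s)_{k,l}=0$ for $k\in S$ and $l\notin S$, which contradicts $\pi_l[s]\ge p$.

Under recurrent connectivity, R2 forces all final levels to coincide. From some time on, the nodes therefore run Algorithm 1 with one value of $R$ and admissible states. The proofs of Theorem 1(b)–(d) used $h^\star$ only to ensure admissibility and to bound the initial vectors $e_l[-1]$. They apply from that time on, with another finite bound for those vectors. ∎

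**Remark 1.** By items 2 and 3 of Lemma 1, Theorem 2(a) applies with equal-neighbor weights to every network in [1, Theorem 1(c)]. For bounded $g_k[i]$, the two limits in [1, Eqs. (5) and (6)] are thus strengthened to convergent series, and the estimates themselves converge. Theorem 2(b) strengthens the first limit without any connectivity. The values $\Theta_k^\star[i]$ need not become constant.

### 3.4. Optimality

If messages may grow, the factor $M$ can be reduced. A *$\rho$-chaser* is a deterministic online rule with the following property. Given $x_0$, $R$, and nested convex bodies $K_1\supseteq K_2\supseteq\cdots$ in the ball of radius $R$ about $x_0$, it selects points $x_j\in K_j$ with $\sum_j\|x_j-x_{j-1}\|\le\rho R$. The Euclidean algorithm of Bubeck et al. [13] gives $\rho=O(\sqrt{M\log(2M)})$. See [14] for more recent work on this problem.

**Theorem 3.** *Under the assumptions of Theorem 1, every $\rho$-chaser yields a diffusion algorithm for which Theorem 1(b) and (c) hold with $L=2\rho R$. It uses one exchange per iteration, with finite messages of growing size.*

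*Proof.* A *run* consists of a starting point $h_l[0]$ and a finite list of halfspaces that contain $h^\star$ in their interiors. The chaser is applied to the successive intersections of these halfspaces with the ball of radius $R$ about $h_l[0]$. These intersections have nonempty interior.

The state of a node is a finitely supported probability distribution on runs, initially concentrated on its own empty run. Its estimate $h$ is the mean current position of the chaser. Let $W$ be $2\rho R$ minus twice the mean distance traveled, so that $0\le W\le L$.

If $\ell>0$, the node appends $\{y:\langle g,h-y\rangle\ge\ell/2\}$ to every run. The new mean $h'$ lies in this halfspace, so

$$\ell/\|g\|\le2\|h'-h\|\le W-W'.$$

This gives (9). The node then mixes the received distributions with the weights $\alpha_{k,l}[i]$. Both $h$ and $W$ are affine in the distribution, so (5) holds with both sides zero. The proofs of (b) and (c) use only (5), (9), $0\le W\le L$, and $\|h_l[0]-h^\star\|\le R$. ∎

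The next proposition concerns deterministic algorithms with unlimited memory and one exchange per iteration. Items 3 and 4 adapt the standard coordinate-by-coordinate lower bound (see [10]). The network in item 4 is due to Kovalev et al. [20].

**Proposition 1.** *Each statement below holds with 1-Lipschitz costs that satisfy (1) with $K_0=0$.*

1. *Let $M=2$ and $\sum_kh_k[0]\ne0$. Suppose that an algorithm, like that of [1], always satisfies*
$$\sum_k\|h_k[i+1]-y\|^2\le\sum_k\|h_k[i]-y\|^2\qquad(y\in\Omega[i]).$$
*Then $\sum_i\sum_k\ell_k[i]=\infty$ for some costs.*
2. *If the network is not recurrently connected, no algorithm guarantees both $\ell_k[i]\to0$ for all $k$ and asymptotic consensus.*
3. *Let all $h_k[0]=0$. For every network and algorithm, some costs with $\|h^\star\|=R$ give $\sum_i\sum_k\ell_k[i]\ge N\sqrt MR$.*
4. *Let all $h_k[0]=0$, let $N$ be divisible by three, and put $\epsilon=1/N$. There is a network with doubly stochastic weights and $\|A[i]-J\|=1-\epsilon$ on which, for every algorithm, some costs with $\|h^\star\|=R$ give*
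$$\frac1N\sum_k\sum_i\Delta_k[i]\ge\frac{N\sqrt MR}{27\epsilon}.$$

*Proof.* 1. Let $m[i]$ be the mean of the estimates. Give every node the cost $|\langle x_i,h\rangle|$, where $x_i$ is a unit vector with $\langle x_i,m[i]\rangle=\|m[i]\|/(i+2)$. The assumed inequality is affine in $y$ and holds on the whole line $x_i^\perp$. Hence $m[i+1]-m[i]$ is orthogonal to that line, and

$$\|m[i+1]\|^2\ge\big(1-(i+2)^{-2}\big)\|m[i]\|^2.$$

It follows that $\|m[i]\|^2\ge\|m[0]\|^2/2$. Therefore $\sum_k\ell_k[i]\ge N\|m[0]\|/(\sqrt2\,(i+2))$, which is not summable.

2. Some nonempty proper set $S$ receives no link from outside after some time. After that time, give the nodes outside $S$ the cost $\|h-y\|$, and let all other costs be zero. The estimates in $S$ do not depend on $y$. Yet the two guarantees would force them to converge to $y$.

3. At time $j-1$, for $j=1,\dots,M$, give every node the cost $f_j(h):=|h^{(j)}-\xi_jR/\sqrt M|$, where $h^{(j)}$ is the $j$th coordinate. Choose $\xi_j=\pm1$ with $\xi_j\sum_kh_k^{(j)}[j-1]\le0$, and let later costs be zero. Each of the $M$ times contributes at least $NR/\sqrt M$.

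4. Split the nodes into groups $V_1,V_2,V_3$ of size $n=N/3$. Let $\mathcal G[i]$ be an undirected star whose center cycles through $V_2$. Its Laplacian $\Lambda[i]$ has eigenvalues $0$, $1$, and $N$, so $A[i]:=I-\Lambda[i]/N$ has the stated properties.

During the $j$th block of $n$ iterations, $j=1,\dots,M$, give the nodes in $V_1$ the cost $f_j$. All other costs are zero. After $t\le n$ exchanges in the block, only $V_1$ and the first $t$ centers can depend on $\xi_j$. Hence the estimates in $V_3$ during the block do not depend on $\xi_j$. For one of the two signs, the block contributes at least $n^3R/\sqrt M$ to $\sum_{k\in V_3}\sum_i\Delta_k[i]$. Sum over the $M$ blocks and divide by $N$. ∎

For doubly stochastic weights, item 3 shows that the local bound of Theorem 3 is optimal up to a factor $O(\sqrt{\log(2M)})$. On the networks of item 4, its target bound is optimal up to a factor $O(\sqrt{\log(2M)}\log N)$.

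## 4. APPLICATION TO ACOUSTIC SOURCE LOCALIZATION

Consider the model of [1, 21] with moving sensors. A source of known energy $E$ lies at $h^\star\in\mathbb R^2$. Without noise, a sensor at $x_k[i]\neq h^\star$ measures $y_k[i]=E/\|x_k[i]-h^\star\|^2$. The source therefore belongs to the disk $C_k[i]$ with center $x_k[i]$ and radius $\sqrt{E/y_k[i]}$.

Suppose that at some time $h^\star=\sum_k\beta_kx_k[i]$ is a convex combination of the sensor positions. Then

$$\sum_k\beta_k\|h-x_k[i]\|^2=\|h-h^\star\|^2+\sum_k\beta_k\|h^\star-x_k[i]\|^2,$$

so the disks meet only at $h^\star$. Convergence theorems that need an interior point do not apply.

Take $\Theta_k[i]=\operatorname{dist}(\cdot,C_k[i])$, so that $G=1$, and suppose that all initial estimates lie within $R$ of the source. Algorithm 1 then sends six numbers per node and iteration. With doubly stochastic weights satisfying $\|A[i]-J\|\le1-\epsilon$, the estimates converge to one point, and Lemma 1 and (8) give

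$$\frac1N\sum_k\sum_{i=0}^\infty\sum_l\operatorname{dist}\big(h_k[i],C_l[i]\big)\le9NR\Big(1+\frac{2(3+\ln N)}\epsilon\Big).$$

This holds for every motion of the sensors. With noisy data, the disks can be inflated as in [1]. Theorem 2 applies provided that the inflated disks share a point from some unknown time on.

## 5. FINAL REMARKS

A variable metric turns the asymptotic guarantees of [1] into finite sums and makes the estimates converge without an interior point. It has a price. Messages contain $O(M^2)$ numbers instead of $M$, and a direct implementation takes $O(M^3)$ operations for each adaptation and each evaluation of $W$. Monotone approximation holds in the local metrics, and only for points that minimize all past costs and lie within $R$ of the initial estimates. By Proposition 1, the Euclidean form in [1] is incompatible with summable costs.

The analysis assumes exact arithmetic and noiseless links. With messages of fixed size, a factor of order $\sqrt M$ remains between Theorem 1(b) and the lower bound for doubly stochastic weights, and we have not closed this gap.

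## 6. REFERENCES

[1] R. L. G. Cavalcante, I. Yamada, and B. Mulgrew, "Learning in diffusion networks with an adaptive projected subgradient method," in *Proc. IEEE ICASSP*, 2009.

[2] I. Yamada and N. Ogura, "Adaptive projected subgradient method for asymptotic minimization of sequence of nonnegative convex functions," *Numer. Funct. Anal. Optim.*, vol. 25, 2004.

[3] R. L. G. Cavalcante, I. Yamada, and B. Mulgrew, "An adaptive projected subgradient approach to learning in diffusion networks," *IEEE Trans. Signal Processing*, vol. 57, 2009.

[4] S. Chouvardas, K. Slavakis, and S. Theodoridis, "Adaptive robust distributed learning in diffusion sensor networks," *IEEE Trans. Signal Processing*, vol. 59, 2011.

[5] R. L. G. Cavalcante and S. Stańczak, "A distributed subgradient method for dynamic convex optimization problems under noisy information exchange," *IEEE J. Sel. Topics Signal Processing*, vol. 7, 2013.

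[6] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus," arXiv:0802.3922, 2008.

[7] D. Fullmer and A. S. Morse, "A distributed algorithm for computing a common fixed point of a finite family of paracontractions," arXiv:1703.05233, 2017.

[8] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," in *Proc. COLT*, 2024.

[9] H. Qiu, M. Zhang, and Y. Wan, "Decentralized online exp-concave optimization," arXiv:2610.25017, 2026.

[10] Y. Cai et al., "Efficient online inverse optimization with $O(d)$ regret," arXiv:2609.13440, 2026.

[11] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff, "Optimal and efficient online inverse optimization," arXiv:2610.08735, 2026.

[12] Z. Zhou, "Online inverse linear optimization with optimal regret rates and quadratic overhead per round," arXiv:2612.23967, 2026.

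[13] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020.

[14] "Chasing nested convex bodies optimally," arXiv:2612.21049, 2026.

[15] F. C. Schweppe, "Recursive state estimation: unknown but bounded errors and system inputs," *IEEE Trans. Automatic Control*, vol. 13, 1968.

[16] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. American Control Conference*, 1997.

[17] E. Carlen, "Trace inequalities and quantum entropy: an introductory course," *Contemp. Math.*, vol. 529, 2010.

[18] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585, 2014.

[19] A. V. Proskurnikov, G. C. Calafiore, and M. Cao, "Recurrent averaging inequalities in multi-agent control and social dynamics modeling," *Annual Reviews in Control*, vol. 49, 2020.

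[20] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," in *Proc. NeurIPS*, 2021.

[21] D. Blatt and A. O. Hero III, "Energy-based sensor network source localization via projection onto convex sets," *IEEE Trans. Signal Processing*, vol. 54, 2006.
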